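# On the sharp decrease of a semidefinite quadratic function along the projected-gradient path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dostál estimated the decrease of a strictly convex quadratic function in one gradient projection step, and Taylor, Hendrickx and Glineur found the best constant. Both estimates are trivial when the Hessian is singular. We extend the sharp estimate to all solvable convex quadratic programs whose cost is not affine on the feasible polyhedron. Let $\theta$ and $L$ be the smallest and largest positive eigenvalues of the Hessians reduced to the faces, and let the step length be $\alpha\in(0,2/L]$. If the linear term lies in the range of the Hessian, every step multiplies the error in the cost by at most $\max\{1-\alpha\theta,\alpha L-1\}^2$. For any other linear term, this factor holds within an explicit distance of the solution set, and a second explicit factor holds farther away. For each Hessian, polyhedron and step length, the first factor is attained by some linear term. The second is attained for all values of its parameters.

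**Key words.** Convex quadratic programming, semidefinite Hessian, gradient projection, rate of convergence.

**AMS subject classifications.** 65K05, 90C20, 90C25.

## 1. Introduction

We consider the problem

$$\min_{x\in\Omega} f(x),\qquad f(x)=\tfrac12x^TAx-x^Tb,\qquad \Omega=\{x\in\mathbb R^n: a_i^Tx\ge \ell_i,\ i=1,\dots,m\},\tag{1.1}$$

where $A$ is symmetric positive semidefinite. Throughout, we assume that (1.1) has a solution, possibly nonunique, and that $f$ is not affine on $\Omega$. Given $x\in\Omega$, $g=Ax-b$ and a solution $\widehat x$, we seek the best factor $\eta$ in

$$f\big(P_\Omega(x-\alpha g)\big)-f(\widehat x)\le\eta\,\big(f(x)-f(\widehat x)\big),\tag{1.2}$$

where $P_\Omega$ is the Euclidean projection onto $\Omega$.

The answer is known when the smallest eigenvalue $\lambda_1$ of $A$ is positive. For bound constraints, Schöberl [11] and Dostál and Schöberl [4] treated the step lengths $\alpha\le\|A\|^{-1}$. Dostál [2, Theorem 3.2] reached $\alpha\le 2\|A\|^{-1}$ with

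$$\eta=\max\{1-\alpha\lambda_1,\ 1-(2\|A\|^{-1}-\alpha)\lambda_1\},\tag{1.3}$$

and his estimate was extended to separable spherical constraints in [1]. Taylor, Hendrickx and Glineur [13] obtained the best possible factor $\max\{1-\alpha\lambda_1,\alpha\|A\|-1\}^2$, for all convex feasible sets and all smooth strongly convex costs.

These factors equal one when $A$ is singular, as it is in semicoercive contact problems [3] and in constrained least squares with dependent columns. Convergence is nevertheless linear, as Luo and Tseng [8, 9] showed without specifying the constants. Explicit rates were later derived from Hoffman's error bound [5] through quadratic growth [10].

Other rates follow from a Polyak–Łojasiewicz inequality [6], and exact factors for composite problems satisfying it were recently found in [14]. Such results take the constant $\mu$ of the inequality as given, and for (1.1) no positive constant need exist on all of $\Omega$. They also cannot recover the factor $(1-\alpha\mu)^2$ of the definite case, because a proximal step for $\mu x^2/2$ contracts the cost only by $(1+\alpha\mu)^{-2}$. Local analyses [7, 12] do give precise rates, governed by the Hessian on the optimal face, but only after that face has been identified.

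We show that the spectra on the faces govern the decrease globally, with no loss in the constant. With $\theta$ and $L$ as in the abstract, we prove (1.2) for all $x\in\Omega$ and $\alpha\in(0,2/L]$ with

$$\eta=\max\Big\{(1-\alpha\theta)^2,\ (1-\alpha L)^2,\ \frac{\delta}{\delta+\alpha\nu}\Big\}.$$

Here $\delta$ is the distance of the new point from $\widehat x$, and $\nu$ is the least nonzero slope of $f$ in the flat part of a face. The last term vanishes if $b\in\operatorname{Im}A$. We assume neither uniqueness nor strict complementarity. For positive definite $A$ and $\Omega=\{x:x\ge\ell\}$, the factor is that of [13] and is at most the square of (1.3). The new content is the singular case.

The proof rests on the observation that the inequality to be proved is convex in the reduced gradient. This reduces it to steps parallel to a face, which can be analyzed by an eigenvector expansion.

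## 2. Steps that are parallel to a face

For $y\in\Omega$, the *tangent cone* at $y$ is

$$K(y)=\{w: a_i^Tw\ge0\ \text{for all } i \text{ with } a_i^Ty=\ell_i\}.$$

It consists of the vectors $w$ such that $y+tw\in\Omega$ for small $t>0$. For a tangent cone $K$, put

$$V(K)=K\cap(-K),\qquad K^*=\{q:q^Tw\ge0\ \text{for all } w\in K\}.$$

The subspaces $V(K)$ are exactly those parallel to the faces of $\Omega$, including $\Omega$ itself. Every $q\in K^*$ is orthogonal to $V(K)$.

For $v\in K=K(y)$, let $K_v$ be the cone obtained by dropping the inequalities of $K$ for which $a_i^Tv>0$. It equals $K(y+tv)$ for small $t>0$, so it is again a tangent cone. Moreover,

$$K\subseteq K_v,\qquad v\in V(K_v),\qquad w\in K_v\iff v+tw\in K\ \text{ for small } t>0.\tag{2.1}$$

For $V=V(K)$, the *reduced Hessian* $A_V$ is the operator $P_VA$ on $V$. Its kernel is $V\cap\operatorname{Ker}A$, because $A$ is semidefinite. Letting $V$ range over these finitely many subspaces, we define:

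- $\theta$ and $L$, the smallest and largest positive eigenvalues of the operators $A_V$;
- $\nu$, the smallest nonzero value of $\|P_{V\cap\operatorname{Ker}A}\,b\|$, with $\nu=\infty$ if there is none.

Positive eigenvalues exist because $f$ is not affine on $\Omega$. Clearly $L\le\|A\|$, and $\nu=\infty$ if $b\in\operatorname{Im}A$. For $\Omega=\{x:x\ge\ell\}$, the operators $A_V$ are the principal submatrices of $A$. In that case $L=\|A\|$, and $\theta=\lambda_1$ if $A$ is definite.

We write

$$\rho=\max\{1-\alpha\theta,\ \alpha L-1\}=\max_{\theta\le\lambda\le L}|1-\alpha\lambda|,\qquad \varphi(h,w)=-h^Tw-\tfrac12w^TAw,$$

so that $f(x)-f(x+w)=\varphi(\nabla f(x),w)$. We say that $h$ has *no flat descent* in $K$ if $h^Tz\ge0$ for all $z\in K\cap\operatorname{Ker}A$. Adding a vector of $\operatorname{Im}A$ to $h$ does not affect this property.

The first lemma adapts the passage to a basic solution from linear programming.

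**Lemma 2.1.** *Let $K$ be a tangent cone in which $h$ has no flat descent, and let $w\in K$. Then there is $w'\in K$ such that, with $V=V(K_{w'})$,*

$$\varphi(h,w')\ge\varphi(h,w),\qquad V\cap\operatorname{Ker}A\subseteq V(K),\qquad w'\perp V\cap\operatorname{Ker}A .$$

*In particular, $w'^TAw'\ge\theta\|w'\|^2$.*

*Proof.* Among the vectors $w'\in K$ with $Aw'=Aw$ and $h^Tw'\le h^Tw$, choose one that satisfies as many inequalities of $K$ as possible with equality. Then $\varphi(h,w')\ge\varphi(h,w)$.

Suppose that $z\in V\cap\operatorname{Ker}A$ and $z\notin V(K)$. We can choose the sign of $z$ so that $h^Tz\le0$ and $z\notin K$. Indeed, if $h^Tz\neq0$, we take $h^Tz<0$, and the assumption gives $z\notin K$. If $h^Tz=0$, one of $\pm z$ lies outside $K$. Moving from $w'$ in the direction $z$ preserves all the equalities, and produces another one at the last point in $K$. This contradicts the choice of $w'$.

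Thus $V\cap\operatorname{Ker}A\subseteq V(K)$. The assumption, applied to $\pm z$, shows that $h$ is orthogonal to $V\cap\operatorname{Ker}A$. We may therefore subtract from $w'$ its projection onto this subspace without changing $\varphi(h,w')$ or the values of the constraints of $K$. Finally, $w'\in V$ is now orthogonal to the kernel of $A_V$, which gives the last assertion. □

**Lemma 2.2.** *Let $K$ be a tangent cone and let $v$ be the projection of $u\in\mathbb R^n$ onto $K\cap\operatorname{Ker}A$. Then $v-u$ has no flat descent in $K_v$, and*

$$u^Tv=\|v\|^2,\qquad \|v\|=\max\{u^Tz: z\in K\cap\operatorname{Ker}A,\ \|z\|\le1\}.\tag{2.2}$$

*If $u=b$ and $v\ne0$, then $\|v\|\ge\nu$.*

*Proof.* Let $z\in K_v\cap\operatorname{Ker}A$. By (2.1), $v+tz\in K\cap\operatorname{Ker}A$ for small $t>0$, so the optimality of $v$ gives $(v-u)^Tz\ge0$. The choice $z=\pm v$ yields the first equality in (2.2). The second follows from it and from $u^Tz\le v^Tz$.

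The same inequality, applied to $\pm z$ with $z\in V(K_v)\cap\operatorname{Ker}A$, shows that $v$ is the orthogonal projection of $u$ onto this subspace. The last assertion is then the definition of $\nu$. □

In the next three lemmas, we fix

$$0<\alpha<2/L,\qquad c\ge\rho^2/(1-\rho^2),$$

and study the inequality

$$\varphi(g-\alpha Ap,\,w)\le c\,\varphi(g,-\alpha p).\tag{2.3}$$

It says that, after the step $-\alpha p$, a further move by $w$ gains at most $c$ times what the step gained.

**Lemma 2.3.** *Let $K$ be a tangent cone, $w\in K$, and $g=p+q$ with $p\in V(K)$ and $q\in K^*$. If $g$ has no flat descent in $K$, then (2.3) holds.*

*Proof.* Apply Lemma 2.1 to $h=g-\alpha Ap$, obtaining $w'$ and $V$. If $z\in V\cap\operatorname{Ker}A$, then $\pm z\in K$. Hence $g^Tz=q^Tz=0$, and so $p^Tz=0$.

Thus $p$ and $w'$ both lie in $V$ and are orthogonal to the kernel of $A_V$. Expand them in orthonormal eigenvectors of $A_V$ with eigenvalues $\mu_j\in[\theta,L]$, and call the coefficients $\xi_j$ and $\omega_j$, respectively. Since $q^Tw'\ge0$,

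$$\varphi(h,w)\le\varphi(h,w')\le\sum_j\Big(-(1-\alpha\mu_j)\xi_j\omega_j-\tfrac12\mu_j\omega_j^2\Big)\le\sum_j(1-\alpha\mu_j)^2\frac{\xi_j^2}{2\mu_j}.$$

Since $q^Tp=0$,

$$\varphi(g,-\alpha p)=\alpha\|p\|^2-\frac{\alpha^2}{2}p^TAp=\sum_j\big(1-(1-\alpha\mu_j)^2\big)\frac{\xi_j^2}{2\mu_j}.$$

The two sums can be compared term by term, because $t\le c(1-t)$ for $0\le t\le\rho^2$. □

For gradients of $f$, the assumption on flat descent can be replaced by a bound on $w$. The bound is void when $\nu=\infty$.

**Lemma 2.4.** *Let $K$ be a tangent cone, $w\in K$, and $g=p+q$ with $p\in V(K)$ and $q\in K^*$. If $g+b\in\operatorname{Im}A$ and $\|w\|/\nu\le c\alpha$, then (2.3) holds.*

*Proof.* On $\operatorname{Ker}A$ we have $b^Tz=-g^Tz$. By Lemma 2.3, we may therefore assume that $b^Tz>0$ for some $z\in K\cap\operatorname{Ker}A$. By Lemma 2.2, $\nu$ is then finite, and the maximum in (2.2) for $u=b$ is at least $\nu$.

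Let $v$ be the projection of $-p$ onto $K\cap\operatorname{Ker}A$. On this cone, $-p^Tz=b^Tz+q^Tz\ge b^Tz$. Hence (2.2) gives $\|v\|\ge\nu$.

Put $p'=p+v$. Then $p'\in V(K_v)$ and $Ap'=Ap$. By Lemma 2.2, $p'$ has no flat descent in $K_v$, and $p'^Tv=0$. Consequently $\|p\|^2=\|p'\|^2+\|v\|^2$, and

$$\varphi(g,-\alpha p)=\varphi(p',-\alpha p')+\alpha\|v\|^2 .$$

We use $q^Tw\ge0$, and then Lemma 2.3 for the cone $K_v$ and the splitting $p'=p'+0$. This gives

$$\varphi(g-\alpha Ap,w)\le\varphi(p'-\alpha Ap',w)+v^Tw\le c\,\varphi(p',-\alpha p')+\|v\|\,\|w\| .$$

Since $\|w\|\le c\alpha\nu\le c\alpha\|v\|$, inequality (2.3) follows. □

## 3. Decrease of the cost function in an arbitrary step

Let $x\in\Omega$, $g=Ax-b$ and $y=P_\Omega(x-\alpha g)$. As in [2], we describe the step by the *reduced gradient* $\widetilde g=(x-y)/\alpha$. The feasibility of $x$ gives $\widetilde g\in K(y)$, and the variational inequality for the projection gives $g-\widetilde g\in K(y)^*$. Thus $\widetilde g\in Q(K(y))$, where

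$$Q(K)=\{p\in K: g-p\in K^*\}.$$

In general $\widetilde g\notin V(K(y))$, so Lemma 2.4 does not apply directly. The next lemma removes this obstacle.

**Lemma 3.1.** *Let $K$ be a tangent cone, $g+b\in\operatorname{Im}A$, $w\in K$ and $\|w\|/\nu\le c\alpha$. Then (2.3) holds for every $p\in Q(K)$.*

*Proof.* We use induction on $n-\dim V(K)$. The function

$$\Psi(p)=\varphi(g-\alpha Ap,w)-c\,\varphi(g,-\alpha p)$$

is convex, since its Hessian is $c\alpha^2A$. The set $Q(K)$ is closed and convex. It is also bounded, because $p^T(g-p)\ge0$ implies $\|p\|\le\|g\|$. It therefore suffices to prove $\Psi(p)\le0$ at an extreme point $p$ of $Q(K)$. Put $q=g-p$.

Suppose first that $q^Tv=0$ for some $v\in K\setminus V(K)$. By (2.1), $q\in K_v^*$, so that $p\in Q(K_v)$. Moreover, $w\in K_v$, and $V(K_v)$ contains both $V(K)$ and $v$. The induction hypothesis gives $\Psi(p)\le0$.

Otherwise $q^Tv>0$ for all $v\in K\setminus V(K)$; this includes the case in which $K$ is a subspace. By compactness, there is $\gamma>0$ such that

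$$q^Tv\ge\gamma\|v\|\qquad\text{for all } v\in K\cap V(K)^\perp .$$

Write $p=p_0+p_1$ with $p_0\in V(K)$ and $p_1\in K\cap V(K)^\perp$. For small $\varepsilon>0$, we have

$$p\pm\varepsilon p_1=p_0+(1\pm\varepsilon)p_1\in K,\qquad q\mp\varepsilon p_1\in K^*.$$

The second inclusion follows from the preceding bound, since $q$ and $p_1$ are orthogonal to $V(K)$. Thus $p\pm\varepsilon p_1\in Q(K)$. As $p$ is extreme, $p_1=0$. Hence $p\in V(K)$, and Lemma 2.4 applies. □

We have $\nabla f(y)=g-\alpha A\widetilde g$ and $f(x)-f(y)=\varphi(g,-\alpha\widetilde g)$. For $\alpha$ and $c$ as above, Lemma 3.1 with $p=\widetilde g$ therefore gives

$$f(y)-f(y+w)\le c\,\big(f(x)-f(y)\big)\qquad\text{if } w\in K(y) \text{ and } \|w\|/\nu\le c\alpha.\tag{3.1}$$

Our main result follows from this inequality.

**Theorem 3.2.** *Let $\widehat x$ be any solution of (1.1), $x\in\Omega$, $g=Ax-b$ and $\alpha\in(0,2/L]$. Put $y=P_\Omega(x-\alpha g)$ and $\delta=\|y-\widehat x\|$. Then*

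$$f(y)-f(\widehat x)\le\eta\,\big(f(x)-f(\widehat x)\big),\qquad \eta=\max\Big\{\rho^2,\ \frac{\delta}{\delta+\alpha\nu}\Big\},\tag{3.2}$$

*where $\rho=\max\{1-\alpha\theta,\alpha L-1\}$. In particular, $\eta=\rho^2$ if $b\in\operatorname{Im}A$.*

*Proof.* Let $\alpha<2/L$. Then $\eta<1$, and $c=\eta/(1-\eta)$ satisfies both $c\ge\rho^2/(1-\rho^2)$ and $\delta/\nu\le c\alpha$. We apply (3.1) to $w=\widehat x-y\in K(y)$ and get

$$f(y)-f(\widehat x)\le c\,\big(f(x)-f(y)\big),$$

which is equivalent to (3.2). For $\alpha=2/L$, the assertion is $f(y)\le f(x)$, and it follows by letting $\alpha$ increase to $2/L$. □

There is also a version that does not involve the distance to a solution.

**Theorem 3.3.** *In the setting of Theorem 3.2, let $\alpha<2/L$ and $\nu<\infty$. Then*

$$f(y)-f(\widehat x)\le\rho^2\big(f(x)-f(\widehat x)\big)\qquad\text{or}\qquad f(x)-f(y)\ge\tfrac14\rho^2\alpha\nu^2 .$$

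*Proof.* We may assume that $\rho>0$ and $f(y)>f(\widehat x)$. Put $c=\rho^2/(1-\rho^2)$, $R=c\alpha\nu$, $h=\nabla f(y)$ and $K=K(y)$.

Suppose that $h^Tz<0$ for some $z\in K\cap\operatorname{Ker}A$. Then the projection $v$ of $b$ onto this cone is nonzero, and $\|v\|\ge\nu$ by Lemma 2.2. For $w=Rv/\|v\|$ we have $\varphi(h,w)=R\|v\|\ge c\alpha\nu^2$. Hence (3.1) gives $f(x)-f(y)\ge\alpha\nu^2$.

Otherwise, Lemma 2.1 applied to $\widehat x-y$ yields $w'\in K$ with

$$\varphi(h,w')\ge f(y)-f(\widehat x)>0,\qquad w'^TAw'\ge\theta\|w'\|^2 .$$

Replace $w'$ by the positive multiple that maximizes $\varphi(h,\cdot)$. Both inequalities persist, and now $-h^Tw'=w'^TAw'$. If $\|w'\|\le R$, then (3.1) gives the first alternative. If not, put $t=R/\|w'\|<1$. By (3.1),

$$c\,\big(f(x)-f(y)\big)\ge\varphi(h,tw')=\big(t-\tfrac12t^2\big)\,w'^TAw'\ge\tfrac12\theta R^2 .$$

Thus $f(x)-f(y)\ge\frac12c\,\theta\alpha^2\nu^2$. Finally, $c\ge\rho^2/(2\alpha\theta)$, because $1-\rho^2\le1-(1-\alpha\theta)^2\le2\alpha\theta$. □

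**Corollary 3.4.** *Let $x^0\in\Omega$, $\alpha\in(0,2/L)$ and $x^{k+1}=P_\Omega(x^k-\alpha\nabla f(x^k))$. Put $\Gamma_k=f(x^k)-f(\widehat x)$, and let $\delta_0$ be the distance of $x^0$ from the solution set. Then*

$$\Gamma_k\le\max\Big\{\rho^2,\ \frac{\delta_0}{\delta_0+\alpha\nu}\Big\}^k\,\Gamma_0 .$$

*If $\rho>0$, then $\Gamma_{k+1}\le\rho^2\Gamma_k$ for all but at most $4\Gamma_0/(\rho^2\alpha\nu^2)$ indices $k$.*

*Proof.* Let $\widehat x$ be the solution nearest to $x^0$, and let $V$ be the subspace parallel to $\Omega$. The iteration does not change if each gradient is replaced by its projection onto $V$. The point $\widehat x$ is a fixed point, $P_\Omega$ is nonexpansive, and $\|I-\alpha A_V\|\le1$. Hence $\|x^k-\widehat x\|\le\delta_0$ for all $k$, and Theorem 3.2 gives the first assertion.

The second assertion follows from Theorem 3.2 if $\nu=\infty$. Otherwise it follows from Theorem 3.3, since the decreases of $f$ are nonnegative and their sum is at most $\Gamma_0$. □

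Neither term in (3.2) can be reduced.

**Theorem 3.5.**

(i) *For every $A$ and $\Omega$ as in (1.1) and every $\alpha\in(0,2/L]$, there is $b$ such that (1.1) has a solution $\widehat x$ and*

$$f(y)-f(\widehat x)=\rho^2\big(f(x)-f(\widehat x)\big)$$

*for nonoptimal points $x\in\Omega$ arbitrarily close to $\widehat x$.*

(ii) *For all prescribed $0<\theta\le L$, $\nu,\delta\in(0,\infty)$ and $\alpha\in(0,2/L]$, there is a bound-constrained problem in $\mathbb R^3$, with a nonoptimal point $x$, that has these parameters and gives equality in (3.2).*

*Proof.* (i) Choose $\lambda\in\{\theta,L\}$ with $|1-\alpha\lambda|=\rho$. Choose $\widehat x\in\Omega$ and a unit vector $e\in V=V(K(\widehat x))$ with $A_Ve=\lambda e$. Let $J$ be the set of constraints active at $\widehat x$, and put

$$b=A\widehat x-\sum_{i\in J}a_i .$$

Then $\widehat x$ satisfies the optimality conditions, and $f(\widehat x+se)-f(\widehat x)=\lambda s^2/2$ for all $s$.

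The vector $Ae-\lambda e$ lies in $V^\perp$, which is spanned by the $a_i$, $i\in J$. The gradient at $x=\widehat x+te$ is therefore

$$g=t\lambda e+\sum_{i\in J}\gamma_ia_i,\qquad \gamma_i=1+O(t).$$

For small $t>0$, the $\gamma_i$ are positive, and both $x$ and $y=\widehat x+t(1-\alpha\lambda)e$ are feasible. All the constraints in $J$ are active at $y$, and $y-(x-\alpha g)=\alpha\sum_{i\in J}\gamma_ia_i$. Hence $y=P_\Omega(x-\alpha g)$, and the ratio of the errors is $(1-\alpha\lambda)^2=\rho^2$.

(ii) Take $A=\operatorname{diag}(\theta,L,0)$, $b=(0,0,-\nu)^T$ and $\Omega=\{x:x_3\ge0\}$, so that $\widehat x=0$. The point $x=(0,0,\delta+\alpha\nu)^T$ is mapped to $y=(0,0,\delta)^T$, and the ratio is $\delta/(\delta+\alpha\nu)$. Points on the first and second axes give the ratios $(1-\alpha\theta)^2$ and $(1-\alpha L)^2$. If $\rho>0$, the point giving $\rho^2$ can be scaled so that $\|y\|=\delta$. □

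## 4. Comments and conclusions

Theorem 3.2 removes the assumption of definiteness from the estimates of [2] and [13], and supplies sharp constants for the linear convergence theorem of Luo and Tseng in the case of quadratic programming. The step length $\alpha=2/(L+\theta)$ minimizes $\rho$ and gives

$$\rho^2=\Big(\frac{L-\theta}{L+\theta}\Big)^2 .$$

Steps longer than $1/L$ thus keep their full advantage for singular problems. By Theorem 3.5(i), $\theta$ cannot be replaced by the smallest positive eigenvalue of $A$ whenever the latter would give a smaller factor.

The constants $\theta$ and $\nu$ are minima over possibly exponentially many faces, and they are not continuous in the data. For a particular $b$, the actual factor may be smaller than (3.2). The proofs of Theorems 3.2 and 3.3 use only cones obtained from $K(y)$ by dropping constraints, so in each step it suffices to consider the faces that contain $y$.

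The constants are simple in a typical semicoercive problem. Let $\Omega=\{x:x\ge\ell\}$, and let $\operatorname{Ker}A$ be spanned by a unit vector $e$ with no zero entries. All proper principal submatrices of $A$ are then definite. By interlacing, $\theta$ is the least eigenvalue among the $n$ submatrices obtained by deleting one row and the corresponding column. Moreover, $\nu=|e^Tb|$ if $e^Tb\neq0$, and $\nu=\infty$ otherwise.

We do not claim that the constant $\rho^2/4$ in Theorem 3.3 is optimal. The example in Theorem 3.5(ii), with large $\delta$, shows that it cannot be replaced by a number greater than one.
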